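# Optimal Overlap and Spatial Robustness of Localized Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized support vector machines (SVMs) replace one large learning problem by several small ones on overlapping regions. We ask how wide the overlap must be for the composed predictor to equal the global SVM up to a prescribed error. For the Gaussian kernel of width $\gamma$ and regularization parameter $\lambda$, we show that an overlap $r$ gives an error of at most $3|L|_1\lambda^{-1}\exp(-(r/\gamma)^{2/3})$ in the supremum norm. This holds for every distribution or data set, every convex loss with Lipschitz constant $|L|_1$ and every dimension. The exponent $2/3$ is optimal, and we determine the exact constant in front of it in each fixed dimension. No method that sees only the data within distance $r$ does better. The same law governs the bias of the global SVM under remote contamination.

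## 1 Introduction

This paper compares localized SVMs with the global SVM they are meant to replace. For background on SVMs we refer to the textbooks of Schölkopf and Smola (2002) and Steinwart and Christmann (2008). We use the term for regularized kernel methods with any convex, Lipschitz continuous loss, so that both classification and regression are covered.

Dumpert (2017) covers the input space by possibly overlapping regions, learns one SVM per region and joins these SVMs by weight functions. His results are universal consistency and a bound on the maxbias. They permit overlap, but gain nothing from it. We ask what overlap buys: *how wide must it be for the composed predictor to reproduce the global SVM, whatever the data?*

For the Gaussian kernel of width $\gamma$, one might expect an overlap $r$ to leave an error of order $\exp(-(r/\gamma)^2)$. However, an observation changes the coefficients of its neighbours, which in turn change those of their neighbours. Since kernel matrices can be arbitrarily ill-conditioned, it is not even clear that the error tends to zero uniformly in the data. We prove that it does, and that the true rate is
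$$\exp\Big(-\Big(\frac12+o(1)\Big)\Big(\frac{3\pi r}{2\gamma}\Big)^{2/3}\Big).$$
Matérn kernels, in spite of their heavier tails, give a faster rate. A compactly supported kernel can give a much slower one.

Section 2.1 recalls the facts on SVMs that we need, and Section 2.2 discusses local approaches and earlier work. Section 3 states the results on approximation and robustness, and Section 4 summarizes them. The proofs are in Appendix A, and other kernels are treated in Appendix B.

## 2 Prerequisites

### 2.1 Loss functions and support vector machines

Let $\mathcal X=\mathbb R^d$ and let $\mathcal Y\subset\mathbb R$ be closed. We write $U(x,r)$ for the open Euclidean ball. For a signed measure $\sigma$, we denote its variation by $|\sigma|$ and its total variation norm by $\|\sigma\|$. The marginal on $\mathcal X$ of a measure $Q$ on $\mathcal X\times\mathcal Y$ is $Q^X$.

Throughout, $L:\mathcal Y\times\mathbb R\to[0,\infty)$ is a measurable loss function which is convex and Lipschitz continuous in its second argument, with constant $|L|_1>0$. Its shifted version is $L^*(y,t)=L(y,t)-L(y,0)$, and $\partial L$ is the subdifferential in $t$.

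We call $L$ *distance-based* if $\mathcal Y=\mathbb R$ and $L(y,t)=\psi(y-t)$ with $\psi(0)=0$ and $\psi\not\equiv0$. It has a *kink* if $\psi$ is not differentiable at some point. The pinball, absolute and $\varepsilon$-insensitive losses have kinks, while Huber's loss does not. The hinge loss is $L(y,t)=(1-yt)_+$ on $\mathcal Y=\{-1,1\}$.

Our kernels have the form $k(x,x')=\Phi((x-x')/\gamma)$, with $\Phi$ continuous and $\Phi(0)=1$. The reproducing kernel Hilbert space $H$ is then separable. The Gaussian kernel corresponds to $\Phi(v)=e^{-|v|^2}$. For $\lambda>0$ and a measure $Q$ on $\mathcal X\times\mathcal Y$ of mass at most one, the SVM is
$$f_{Q,\lambda}:=\operatorname*{arg\,min}_{f\in H}\ \int L^*(y,f(x))\,dQ(x,y)+\lambda\|f\|_H^2 .$$
The empirical SVM is obtained by taking for $Q$ the empirical distribution $D_n$ of a data set.

**Proposition 2.1** (Christmann, Van Messem and Steinwart, 2009, Theorems 5–7). *The SVM $f=f_{Q,\lambda}$ exists and is unique. There is a measurable function $h$ such that*
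$$h(x,y)\in\partial L(y,f(x)),\qquad f=-\frac1{2\lambda}\int h(x,y)\,k(\cdot,x)\,dQ(x,y). \tag{1}$$
*In particular, $|h|\le|L|_1$.*

The cited theorems concern probability measures. The general case follows from $f_{cQ,c\lambda}=f_{Q,\lambda}$ and $f_{0,\lambda}=0$. Conversely, by the subgradient inequality, every $f\in H$ that satisfies (1) is the SVM.

### 2.2 Localized approaches and overlap

Local learning goes back to Bottou and Vapnik (1992). Zakai and Ritov (2009) showed that consistent methods behave locally in an asymptotic sense. Consistency of localized SVMs is studied by Hable (2013), Dumpert (2017) and Köhler (2023), and learning rates on partitions by Meister and Steinwart (2016) and Blaschzyk and Steinwart (2022). Dumpert (2020) and Köhler and Christmann (2022) treat robustness and stability. These works compare a localized SVM with the Bayes function or with another localized SVM. We know of no bound on its distance to the global SVM that improves with the overlap.

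More is known about linear problems:

- Inverses of band matrices decay exponentially, at a rate that deteriorates with the condition number (Demko, Moss and Smith, 1984). Shin, Anitescu and Zavala (2022) extend this to uniformly regular nonlinear programs.
- For interpolation with Sobolev-type kernels on well-spread points, remote data have little influence. See Stein (2002) for this screening effect, and Hangelbroek, Narcowich and Ward (2010) and Schäfer, Sullivan and Owhadi (2021) for exponential bounds.
- For the Gaussian kernel, the closest results concern interpolation on a lattice (Riemenschneider and Sivakumar, 1999) and ridge regression with a uniform design (Sollich and Williams, 2005). They exhibit oscillating weights which reach much farther than the kernel.

We will assume nothing about the design or the conditioning, and the loss need not be smooth.

We use the construction of Dumpert (2017). Let $\mathcal X_1,\dots,\mathcal X_B$ be measurable regions covering $\mathcal X$, and let $w_b:\mathcal X\to[0,1]$ be measurable weights. We say that the regions and weights have *overlap* $r>0$ if

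- **(W1)** $\sum_{b=1}^Bw_b(x)=1$ for all $x$;
- **(W2$_r$)** $w_b(x)=0$ unless $U(x,r)\subset\mathcal X_b$.

The second condition is a quantitative form of his requirement that $w_b$ vanish outside $\mathcal X_b$. For example, take any partition, enlarge each cell by $r$, and use the indicators of the original cells as weights.

For a distribution $P$, let $P_b$ be $P$ conditioned on $\mathcal X_b\times\mathcal Y$. The composed predictor is
$$f^{comp}_{P,\lambda}:=\sum_{b=1}^Bw_b\,f_{P_b,\lambda_b},\qquad \lambda_b:=\frac{\lambda}{P^X(\mathcal X_b)},$$
where the local SVM is taken to be $0$ if $P^X(\mathcal X_b)=0$. Thus $f_{P_b,\lambda_b}$ is the SVM with parameter $\lambda$ for the restriction of $P$ to $\mathcal X_b\times\mathcal Y$. For a data set, this choice of $\lambda_b$ means that all regions use the same cost parameter $1/(2n\lambda)$.

## 3 Results

### 3.1 Approximation of the global SVM

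In this section $k$ is the Gaussian kernel, unless stated otherwise. No moment conditions are imposed, and every upper bound applies in particular to $P=D_n$.

**Theorem 3.1.** *For every dimension $d$, every distribution $P$, all $\lambda,\gamma>0$ and all regions and weights with overlap $r$,*
$$\big\|f^{comp}_{P,\lambda}-f_{P,\lambda}\big\|_\infty\le\frac{3|L|_1}{\lambda}\exp\big(-(r/\gamma)^{2/3}\big).$$

**Remark 3.2.**

(a) The inequality is deterministic. Hence regions and weights may be chosen using the training data, including the labels. There is no restriction on the number of regions, on how many of them meet at a point, or on the local sample sizes.

(b) If $\lambda\le1$ and $r\ge\gamma\log^{3/2}(n/\lambda)$, then the two empirical predictors differ by at most $3|L|_1/n$ everywhere. Their $L^*$-risks then differ by at most $3|L|_1^2/n$. Up to this term, every risk bound for the global Gaussian SVM holds for the localized one. Examples are the rates of Steinwart and Scovel (2007) for classification and of Eberts and Steinwart (2013) for quantile regression. If $\gamma$ and $\lambda$ decrease like powers of $n$, the required overlap tends to zero.

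(c) The proof of Theorem 3.1 needs Lipschitz continuity only to obtain (1) with $\int|h|\,dQ\le|L|_1$. For the least squares loss, (1) holds with $h=2(f-y)$. Comparison with the zero function gives $\int|h|\,dQ\le2(\mathbb E_PY^2)^{1/2}$ for every restriction $Q$ of $P$. So the theorem holds for kernel ridge regression, with this number in place of $|L|_1$.

To show that the exponent $2/3$ is the right one, we define the worst-case error
$$E(r,\lambda):=\sup\big\|f^{comp}_{P,\lambda}-f_{P,\lambda}\big\|_\infty .$$
The supremum runs over all distributions and all regions and weights with overlap $r$. Put
$$\rho:=\frac r\gamma,\qquad c_*:=\frac12\Big(\frac{3\pi}2\Big)^{2/3}=1.405\ldots$$

**Theorem 3.3.** *Fix $d$, $L$ and $\eta>0$. There are constants $\rho_0$ and $C$ such that the following statements hold for $\rho\ge\rho_0$.*

*(a) For all $\lambda>0$,*
$$E(r,\lambda)\le\lambda^{-1}\exp\big(-(c_*-\eta)\rho^{2/3}\big).$$

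*(b) If $L$ is distance-based and has a kink, then for all $\lambda>0$,*
$$E(r,\lambda)\ge\lambda^{-1}\exp\big(-(c_*+\eta)\rho^{2/3}\big).$$
*For every other distance-based loss, this holds for all $\lambda\le\exp(-C\rho^{2/3})$.*

*(c) If $L$ is the hinge loss, $d\ge2$ and $\lambda\le1/(6\rho)$, then*
$$E(r,\lambda)\ge\exp\big(-(c_*+\eta)\rho^{2/3}\big).$$

For quantile regression, and for every other distance-based loss with a kink, the smallest overlap that guarantees an error of at most $\varepsilon$ is therefore
$$r=\Big(\frac{4\sqrt2}{3\pi}+o(1)\Big)\,\gamma\,\log^{3/2}\frac1{\lambda\varepsilon}\qquad\text{as }\lambda\varepsilon\to0. \tag{2}$$
For all losses in (b) and (c), the constant $c_*$ in (a) cannot be increased, and the overlap needed for the accuracy $\varepsilon=\lambda$ has the exact order $\gamma\log^{3/2}(1/\lambda)$.

Here is an informal explanation of the exponent, for $\gamma=1$. Suppose the coefficients of two SVMs differ by a wave of frequency $\xi$ whose amplitude decays at rate $\mu$. The kernel multiplies this wave by a multiple of $e^{-(\xi+i\mu)^2/4}$, which turns its phase by $\xi\mu/2$. Convexity of the loss forces the difference of the coefficients and the difference of the predictions to have opposite signs. This requires $\xi\mu\ge\pi$. High frequencies can thus travel far, but the kernel damps them strongly. Balancing $r/\xi$ against $\xi^2$ gives $r^{2/3}$.

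### 3.2 Robustness

The maxbias bound of Dumpert (2017) rests on an estimate of Christmann et al. (2009, Theorem 12). That estimate controls the change of an SVM by $|L|_1/\lambda$ times the total variation distance of the distributions, wherever they differ. The next theorem takes the location into account.

**Theorem 3.4.** *For every $d$, all measures $P,\tilde P$ of mass at most one, all $\lambda,\gamma>0$, all $x\in\mathcal X$ and all $t\ge1$,*
$$\big|f_{P,\lambda}(x)-f_{\tilde P,\lambda}(x)\big|\le\frac{|L|_1}{\lambda}\Big(e^{-t^2}+2\int e^{-|x-x'|/(t\gamma)}\,d|P-\tilde P|(x',y')\Big).$$

Letting $t\to\infty$ recovers the known estimate up to a factor of two.

As an application, let $\tilde P=(1-\varepsilon)P+\varepsilon Q$, where $Q^X(U(x,r))=0$ and $r\ge\gamma$. Compare $\tilde P$ with $(1-\varepsilon)P$ and take $t=\rho^{1/3}$. For every $\varepsilon<1$ this gives
$$\big|f_{\tilde P,\lambda}(x)-f_{P,\lambda/(1-\varepsilon)}(x)\big|\le3|L|_1\lambda^{-1}\exp(-\rho^{2/3}).$$
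Up to this error, remote contamination acts on the global SVM only by rescaling $\lambda$.

We define the *remote maxbias* by
$$M(r,\lambda):=\sup\big\{|f_{P,\lambda}(x)-f_{\tilde P,\lambda}(x)|\ :\ P,\tilde P\text{ are distributions that agree on }U(x,r)\times\mathcal Y\big\}.$$
It does not depend on $x$.

**Theorem 3.5.** *All statements of Theorem 3.3 hold with $M(r,\lambda)$ in place of $E(r,\lambda)$.*

Suppose a method computes its prediction at $x$ from the restriction of $P$ to $U(x,r)\times\mathcal Y$. Then its worst-case distance to $f_{P,\lambda}(x)$ is at least $M(r,\lambda)/2$. So the lower bounds cannot be avoided by other local kernels, other local regularization parameters or a different local algorithm.

**Example 3.6.** Faster decay of the kernel does not mean better localization. The following two statements are proved in Appendix B.

(a) Let $\Phi$ be the Matérn kernel with spectral density proportional to $(1+|\xi|^2)^{-m}$, where $m>d/2$. Let $\mu\in(0,1)$ satisfy $m\arcsin\mu<\pi/2$. Then
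$$E(r,\lambda)\le C_{d,m,\mu}\,|L|_1\lambda^{-1}e^{-\mu\rho}.$$

(b) Let $d=1$ and $\Phi(v)=(1-|v|)_+$, and let $L$ be the pinball loss. Then $E(r,\lambda)\ge c_L\lambda^{-1}\rho^{-2}$ for all $\rho\ge1$, with $c_L>0$.

## 4 Summary

An overlap that exceeds the kernel width by a polylogarithmic factor makes a localized Gaussian SVM uniformly close to the global one. This holds for all data and in all dimensions, under conditions the user can check. For losses with a kink, the exact requirement is (2). The same estimates show how the influence of contamination on the global SVM decays with distance.

These are worst-case results about reproducing the global predictor. They do not say that overlap is necessary for a small risk. Two questions remain open: the best constant that is valid uniformly in the dimension, which lies between $1$ and $c_*$, and the exact exponential rate for Matérn kernels.

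## A Proofs

By rescaling and translating the inputs, we may assume that $\gamma=1$ and that predictions are made at $x=0$. For a finite signed measure $\sigma$ on $\mathcal X$, put
$$K\sigma:=\int k(\cdot,x)\,d\sigma(x).$$
Then $\|K\sigma\|_\infty\le\|\sigma\|$ and $\|K\sigma\|_H^2=\int K\sigma\,d\sigma$. For a function $u$, we write $u\sigma$ for the measure with density $u$ with respect to $\sigma$.

The first lemma contains all that the upper bounds need to know about the loss.

**Lemma A.1.** *Let $P,\tilde P$ have mass at most one, and put $u=\frac{\lambda}{|L|_1}(f_{P,\lambda}-f_{\tilde P,\lambda})$. Then $u=K(\sigma+\sigma')$ for signed measures satisfying*
$$u\sigma\le0,\qquad|\sigma'|\le\tfrac12|P-\tilde P|^X,\qquad\|\sigma\|+\|\sigma'\|\le1.$$

*Proof.* Take $h,\tilde h$ from (1), and let $P_0=P\wedge\tilde P$. Let $\sigma$ and $\sigma'$ be the marginals on $\mathcal X$ of
$$\frac{(\tilde h-h)P_0}{2|L|_1}\qquad\text{and}\qquad\frac{\tilde h(\tilde P-P_0)-h(P-P_0)}{2|L|_1}.$$
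Then $u=K(\sigma+\sigma')$. Subdifferentials of convex functions are monotone, so $(\tilde h-h)u\le0$. The remaining claims follow from $|h|,|\tilde h|\le|L|_1$ and $\|P_0\|+\frac12\|P-\tilde P\|=\frac12(\|P\|+\|\tilde P\|)\le1$. ∎

We call a signed measure $\sigma$ *$r$-admissible* if $\|\sigma\|\le1$ and $(K\sigma)\sigma\le0$ on $U(0,r)$. If $P$ and $\tilde P$ agree on $U(0,r)\times\mathcal Y$, then the measure $\sigma+\sigma'$ of Lemma A.1 is $r$-admissible.

The next lemma uses conjugation by exponential weights, an idea of Combes and Thomas (1973). We apply it to a regularized adjoint problem. This allows us to treat one direction at a time and keeps the dimension out of the estimate.

**Lemma A.2.** *Let $\mu,\kappa,a>0$ and $\epsilon\ge0$. Suppose that for every $\zeta\in\mathbb R^d$ with $|\zeta|=\mu$ there is a function $S_\zeta$ with*
$$e^{\langle\zeta,v\rangle}\Phi(v)=\int e^{i\langle\xi,v\rangle}S_\zeta(\xi)\,d\xi,\qquad\int|S_\zeta|\le a,\qquad\int\big(\kappa|S_\zeta|-\operatorname{Re}S_\zeta\big)_+\le\epsilon .$$
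*If $u=K(\sigma+\sigma')$, $\|\sigma\|\le1$ and $u\sigma\le0$, then*
$$|u(0)|\le\sqrt{\epsilon/2}+\sqrt{a(1+2\epsilon)/\kappa}\int e^{-\mu|x|}\,d|\sigma'|(x).$$

*Proof.* Moving the part of $\sigma$ outside $U(0,R)$ into $\sigma'$ preserves the hypotheses and changes the bound by $O(e^{-\mu R})$. So we may assume that $\sigma$ has bounded support. Write $\sigma=s\nu$ with $\nu=|\sigma|$ and $s=\pm1$. Then $u=-s|u|$ holds $\nu$-almost everywhere.

Fix $\alpha>2\epsilon$. The operator $\ell\mapsto K(\ell\nu)$ is bounded and positive semidefinite on $L^2(\nu)$. Hence there is $\ell\in L^2(\nu)$ with
$$K(\ell\nu)+(|u|+\alpha)\ell=k(\cdot,0)\qquad\nu\text{-almost everywhere}.$$
Put $\tau=\delta_0-\ell\nu$ and $g=K\tau$, so that $g=(|u|+\alpha)\ell$ holds $\nu$-almost everywhere. By symmetry of the kernel, $\int u\,d\tau=\int g\,d(\sigma+\sigma')$. The term $\int s|u|\ell\,d\nu$ occurs on both sides, and cancelling it leaves
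$$u(0)=\alpha\int s\ell\,d\nu+\int g\,d\sigma'. \tag{3}$$
Moreover,
$$\|g\|_H^2=\int g\,d\tau\le g(0)-\alpha\int\ell^2d\nu,\qquad g(0)\le\|g\|_H .$$
It follows that $g(0)\le1$ and $\alpha\int\ell^2d\nu\le1/4$. So the first term of (3) is at most $\sqrt\alpha/2$ in modulus.

It remains to show that $g$ decays. Let $|\zeta|=\mu$, and define
$$T(\xi)=\int e^{-i\langle\xi,x\rangle}e^{\langle\zeta,x\rangle}d\tau(x),\qquad J=\int e^{2\langle\zeta,x\rangle}\ell^2\,d\nu .$$
Then $|T|^2\le(1+\sqrt J)^2\le2+2J$. The representation of $e^{\langle\zeta,v\rangle}\Phi(v)$ gives
$$\int S_\zeta|T|^2\,d\xi=\int e^{2\langle\zeta,x\rangle}g\,d\tau\le1-\alpha J.$$
The left side is real, so $S_\zeta$ may be replaced by its real part. Therefore
$$\kappa\int|S_\zeta||T|^2\,d\xi\le1-\alpha J+\epsilon(2+2J)\le1+2\epsilon .$$
We also have $e^{\langle\zeta,x\rangle}g(x)=\int e^{i\langle\xi,x\rangle}S_\zeta T\,d\xi$. By the Cauchy–Schwarz inequality,
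$$|g(x)|\le\sqrt{a(1+2\epsilon)/\kappa}\;e^{-\langle\zeta,x\rangle}.$$
Since $g$ does not depend on $\zeta$, we may choose $\zeta$ in the direction of $x$. Insert the result into (3) and let $\alpha\downarrow2\epsilon$. ∎

*Proof of Theorem 3.4.* Let $\mu=1/t\le1$, and let $S$ be the density of $N(0,2I)$. For the Gaussian kernel,
$$S_\zeta(\xi)=e^{\mu^2/4}e^{-i\langle\xi,\zeta\rangle/2}S(\xi).$$
Take $a=1.3>e^{1/4}$ and $\kappa=0.15<\cos\sqrt2$. Under $S$, the phase $\langle\xi,\zeta\rangle/2$ is centred normal with variance $\mu^2/2$. Its modulus exceeds $\sqrt2$ with probability at most $e^{-2t^2}$. Since $(1+\kappa)a<1.5$, we can take $\epsilon=1.5e^{-2t^2}<0.21$. Lemma A.2 now gives
$$|u(0)|\le e^{-t^2}+4\int e^{-|x|/t}\,d|\sigma'|(x),$$
and Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.1.* By (W1), it suffices to bound $|f_{P_b,\lambda_b}(0)-f_{P,\lambda}(0)|$ for those $b$ with $w_b(0)>0$. Let $\tilde P$ be the restriction of $P$ to $\mathcal X_b\times\mathcal Y$. By (W2$_r$), the measure $P-\tilde P$ vanishes on $U(0,r)\times\mathcal Y$, and its mass is at most one. For $r\ge1$, apply Theorem 3.4 with $t=r^{1/3}$. For $r<1$, Lemma A.1 gives $|u(0)|\le1<3/e$. ∎

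For the exact constant, the decay rate has to vary with the position. We use a transform with a wide Gaussian window. It is a variant of the transform of Bargmann (1961), whose connection with the Gaussian kernel is described by Steinwart, Hush and Scovel (2006). Weighted estimates for such transforms are a standard tool in semiclassical analysis; see Martinez (2002).

**Lemma A.3.** *Let $k$ be the Gaussian kernel, and fix $d$ and $\eta>0$. For all sufficiently large $r$, every $r$-admissible $\sigma$ satisfies*
$$|K\sigma(0)|\le\exp\big(-(c_*-\eta)r^{2/3}\big).$$

*Proof.* Admissibility is preserved when $r$ decreases, and $\eta$ is arbitrary. So it suffices to prove the bound $Ce^{-(c_*-\eta)n}$ for $r=n^{3/2}$ with $n$ a large integer. Constants $c,C>0$ may depend on $d$ and $\eta$.

Let $\sigma_1$ be the restriction of $\sigma$ to $U(0,2r)$, and put $u_1=K\sigma_1$. Then
$$|u_1-K\sigma|\le e^{-r^2}\quad\text{on }U(0,r). \tag{4}$$

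*Step 1: a polynomial weight.* There is a real polynomial $q$ with $q>1$ on $\{|x|\le3\}$ such that $A=2\log q$ satisfies
$$|\nabla A|\sqrt A<\pi\ \text{ for }|x|\le3,\qquad A<\eta\ \text{ for }1\le|x|\le3,\qquad A(0)>2c_*-\eta .$$
Indeed, take a smooth positive function $D$ with $|\nabla D|<1$ that is uniformly close to $(1-|x|)_+$. Then $A=(3\pi D/2)^{2/3}$ satisfies the three inequalities. They persist when $e^{A/2}$ is approximated in $C^1$ on the ball by a polynomial.

Choose $\beta\in(0,1/4)$ so small that
$$\max_{|x|\le3}\ |\nabla A|\sqrt{\frac{A}{4(1-2\beta)}}<\frac\pi2 . \tag{5}$$
Put $W(x)=q(x/r)^{2n}$. This polynomial is nonnegative on $\mathbb R^d$. For real $z,z'$ with $|z|\le3r$ and $|z'|\le\sqrt r$, Taylor's formula gives
$$W(z+iz')=\exp\Big(nA(z/r)+in^{-1/2}\langle\nabla A(z/r),z'\rangle+O(n^{-1/2})\Big). \tag{6}$$
On all of $\mathbb C^d$ we have $|W(w)|\le\exp(Cn(1+|w|/r))$.

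*Step 2: an identity.* Let $Z\sim N(0,\frac1{8\beta}I)$ and $Z'\sim N(0,\frac1{8(1-\beta)}I)$ be independent, with densities $\phi_1$ and $\phi_2$. Define
$$\Psi_x(z,z')=\sqrt{\phi_1(z-x)\phi_2(z')}\;e^{-4i(1-\beta)\langle z',x\rangle}.$$
Thus $|\Psi_x|^2$ is the density of $(x+Z,Z')$. We claim that every polynomial $V$ satisfies
$$\iint V(z+iz')\,\Psi_x\overline{\Psi_{x'}}\,dz\,dz'=k(x,x')\,\mathbb E\,V(x+Z+iZ'). \tag{7}$$
To see this, put $v=x-x'$. Then
$$\Psi_x\overline{\Psi_{x'}}=e^{-\beta|v|^2}\phi_1\big(z-\tfrac{x+x'}2\big)\cdot e^{-(1-\beta)|v|^2}\phi_2\big(z'+\tfrac{iv}2\big),$$
where $\phi_2$ is continued analytically. Shifting the $z'$-contour by $-iv/2$ adds $v/2$ to the argument of $V$. This proves (7).

Put $\tilde W(x)=\mathbb E\,W(x+Z+iZ')$. Comparing moment generating functions shows that polynomials have the same expectation under $Z+iZ'$ as under the real distribution $N(0,(\frac1{8\beta}-\frac1{8(1-\beta)})I)$. Hence $\tilde W\ge0$.

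Now let $F=\int\Psi_x\,d\sigma_1(x)$. From (7) and the Cauchy–Schwarz inequality we obtain
$$\iint W|F|^2=\int\tilde Wu_1\,d\sigma_1,\qquad u_1(0)=\iint F\,\overline{\Psi_0},\qquad|F|^2\le\int|\Psi_x|^2\,d|\sigma_1|(x). \tag{8}$$
In double integrals, $W$ stands for $W(z+iz')$.

*Step 3: the weighted estimate.* Let $\Omega$ be the event $\{|Z|\le\sqrt r,\ |Z'|\le\sqrt r\}$. Its complement has probability at most $Ce^{-cr}$. By the growth bound on $W$ and the Cauchy–Schwarz inequality,
$$\sup_{|x|\le2r}\mathbb E\big[|W(x+Z+iZ')|\,\mathbf 1_{\Omega^c}\big]\le Ce^{Cn-cr}\longrightarrow0 . \tag{9}$$
By (6) and (9), we have $\tilde W\le e^{Cn}$ on $U(0,r)$ and $\tilde W\le Ce^{\eta n}$ for $r\le|x|\le2r$. Admissibility, (4) and $\tilde W\ge0$ therefore give
$$\iint W|F|^2=\int\tilde Wu_1\,d\sigma_1\le e^{Cn-r^2}+Ce^{\eta n}. \tag{10}$$

Consider the set
$$\mathcal G=\big\{(z,z'):|z|\le3r,\ 4(1-2\beta)|z'|^2\le nA(z/r)\big\}.$$
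By (5) and (6), $\operatorname{Re}W\ge c|W|$ on $\mathcal G$. At points outside $\mathcal G$ with $|z|\le3r$ and $|z'|\le\sqrt r$, formula (6) gives $|W|\le2\exp(4(1-2\beta)|z'|^2)$. So (8) and (9) imply
$$\iint_{\mathcal G^c}|W||F|^2\le2\,\mathbb E\,e^{4(1-2\beta)|Z'|^2}+o(1)=2\Big(\frac{1-\beta}\beta\Big)^{d/2}+o(1).$$
Taking real parts in (10), we conclude that $\iint|W||F|^2\le Ce^{\eta n}$.

*Step 4: the value at zero.* On $\{|z|\le\sqrt r,\ |z'|\le\sqrt r\}$ we have $|W|\ge\frac12e^{(2c_*-\eta)n}$ for large $n$. The integral of $|F|^2$ over this set is therefore at most $Ce^{-2(c_*-\eta)n}$. The integral of $|\Psi_0|^2$ over its complement is at most $Ce^{-cr}$. Both $F$ and $\Psi_0$ have $L^2$-norm at most one. Splitting the second integral in (8) accordingly gives
$$|u_1(0)|\le Ce^{-(c_*-\eta)n}+Ce^{-cr}.$$
Together with (4), this proves the lemma. ∎

The matching example consists of alternating point masses with slowly varying spacing.

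**Lemma A.4.** *Let $k$ be the Gaussian kernel on $\mathbb R$, and let $\eta>0$. There is a constant $C$ such that, for all sufficiently large $r$, some finitely supported measure $\sigma=\sum_j\sigma_j\delta_{x_j}$ on $[-2r,2r]$ has the following properties, where $u=K\sigma$:*

- *$\|\sigma\|\le1$ and $u(0)\ge\exp(-(c_*+\eta)r^{2/3})$;*
- *$\sigma_ju(x_j)<0$ and $|u(x_j)|\ge\exp(-Cr^{2/3})$ whenever $|x_j|<r$.*

*Proof. Step 1: frequency and amplitude.* We first find real polynomials $p$ and $G$ such that

1. $p>0$ and $G<0$ on $[-2,2]$;
2. $\varphi:=\frac12pG'-\frac18p^2p'$ satisfies $\cos\varphi<0$ on $[-1,1]$;
3. $G(0)-p(0)^2/4>-c_*-\eta$.

These conditions are open in $C^1$. It therefore suffices to find smooth functions on $[-1,1]$ that satisfy them there, extend these subject to the first condition, and approximate.

Take a small $\epsilon>0$, and put $\vartheta=\pi+\epsilon$ and $p_0(t)=(12\vartheta(t+1+\epsilon))^{1/3}$. Then $(p_0^2/8)'=\vartheta/p_0$. By cutting a narrow dip into $p_0$ at zero, we obtain a smooth $p$ with
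$$0<p\le p_0,\qquad p(0)\le\epsilon,\qquad\vartheta\int_{-1}^1\Big(\frac1p-\frac1{p_0}\Big)\le\epsilon .$$
Define
$$G(t)=\frac{p(t)^2-p_0(t)^2}8-\epsilon-\vartheta\int_{-1}^t\Big(\frac1p-\frac1{p_0}\Big).$$
Then $G<0$ and $G'=pp'/4-\vartheta/p$, so that $\varphi=-\vartheta/2$. Finally,
$$G(0)-\frac{p(0)^2}4\ge-\frac{p_0(0)^2}8-2\epsilon-\frac{\epsilon^2}8 .$$
As $\epsilon\to0$, the right side tends to $-(12\pi)^{2/3}/8=-c_*$. So all three conditions hold for small $\epsilon$.

*Step 2: the measure.* From now on $p$ and $G$ are the polynomials. Put $N=r^{1/3}$ and
$$\theta(z)=N\int_0^zp(s/r)\,ds-\varphi(0),\qquad g(z)=\exp\big(N^2G(z/r)\big).$$
Let $x_j$ be the solutions of $\theta(x_j)=j\pi$, $j\in\mathbb Z$, in $[-2r,2r]$, and put
$$\sigma_j=(-1)^j\frac{g(x_j)}{\theta'(x_j)}.$$
There are $O(N^4)$ such points, and $g\le e^{-cN^2}$ at each of them. Hence $\|\sigma\|\le1$ for large $r$.

We claim that, uniformly in $x=rt$ with $|t|\le1$,
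$$u(x)=\frac2{\sqrt\pi}\exp\Big(N^2\Big(G(t)-\frac{p(t)^2}4\Big)\Big)\Big(\cos\big(\theta(x)+\varphi(t)\big)+o(1)\Big). \tag{11}$$
This implies the lemma, because the cosine equals $1$ at $x=0$ and equals $(-1)^j\cos\varphi(x_j/r)$ at $x=x_j$.

*Step 3: proof of (11).* Put $\xi=Np(t)$. Choose real points $a_\pm$ within distance one of $x\pm\sqrt r$ such that $\cos\theta(a_\pm)=0$. We integrate
$$\frac{g(z)\,e^{-(z-x)^2}}{\sin\theta(z)}$$
around the rectangle $a_-\le\operatorname{Re}z\le a_+$, $|\operatorname{Im}z|\le\xi/2$. For large $r$, we have $|g|\le1$ on this rectangle, and
$$\operatorname{Re}\theta(a+iv)=\theta(a)+O(v^2/N^2),\qquad\operatorname{Im}\theta(a+iv)=v\,\big(\theta'(a)+o(1)\big),$$
where $\theta'(a)\ge cN$. So the only poles inside are points $x_j$, and the residues are $\sigma_je^{-(x_j-x)^2}$.

On the vertical sides, $|\sin\theta|\ge1/2$. This follows from the first formula for $|v|\le1$ and from the second for $|v|>1$. These sides thus contribute $O(e^{-r/2})$. The points $x_j$ outside the rectangle also contribute $O(e^{-r/2})$ to $u(x)$. Both errors are negligible in (11).

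Let $I$ be the integral along the upper side from left to right. The integral along the lower side is $\bar I$, so
$$u(x)=-\frac1\pi\operatorname{Im}I+O(e^{-r/2}).$$
On the upper side $\operatorname{Im}\theta\ge cN^2$, and hence $1/\sin\theta=-2ie^{i\theta}(1+o(1))$. Write $z=x+w$ with $w=s+i\xi/2$. Since $|w|=O(N^{3/2})$, Taylor's formula gives
$$\begin{aligned}N^2G(z/r)+i\theta(z)-w^2&=N^2G(t)+i\theta(x)+(i\xi w-w^2)+\frac{G'(t)w}N+\frac{ip'(t)w^2}{2N^2}+O(N^{-1/2})\\&=N^2G(t)-\frac{\xi^2}4+i\big(\theta(x)+\varphi(t)\big)-s^2+O\big((1+s^2)N^{-1/2}\big).\end{aligned}$$
Exponentiating and integrating over $s$ yields (11). ∎

We still have to turn an admissible measure into a pair of learning problems. The following lemma holds for every kernel of Section 2.1.

**Lemma A.5.** *Let $L(y,t)=\psi(y-t)$ be distance-based. Let $s_0\in\mathbb R$ and $R\ge0$ satisfy*
$$\Delta:=\max\partial\psi(s_0+R)-\min\partial\psi(s_0-R)>0.$$
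*Let $\sigma=\sum_j\sigma_j\delta_{x_j}$ be finitely supported and $r$-admissible, with all $\sigma_j\ne0$, and put $D=\frac\Delta{4\lambda}K\sigma$. Suppose that $|D(x_j)|\ge2R$ whenever $|x_j|<r$. Then there are distributions $P,\tilde P$ that agree on $U(0,r)\times\mathbb R$ and satisfy $f_{P,\lambda}-f_{\tilde P,\lambda}=D$.*

*Proof.* We first assign to each atom an input, a mass, a residual and a subgradient of $\psi$ at that residual. The labels are chosen last.

For $|x_j|<r$, the residual is $s_0-D(x_j)/2$ under $P$ and $s_0+D(x_j)/2$ under $\tilde P$. We have $\sigma_jD(x_j)\le0$ and $|D(x_j)|\ge2R$. So there are subgradients $\kappa_j,\tilde\kappa_j$ at these residuals such that $\kappa_j-\tilde\kappa_j$ has the sign of $\sigma_j$ and modulus at least $\Delta$. Under both distributions, give this atom the mass
$$\frac{\Delta\sigma_j}{2(\kappa_j-\tilde\kappa_j)}\in\big(0,|\sigma_j|\big].$$

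For $|x_j|\ge r$, use a residual at which $\psi$ has a subgradient $\kappa$ with $|\kappa|\ge\Delta/2$. Give the atom the mass $\Delta|\sigma_j|/(2|\kappa|)\le|\sigma_j|$. Include it only in $P$ if $\kappa\sigma_j>0$, and only in $\tilde P$ otherwise.

Each measure now has mass at most one. Put the remaining mass at an input outside $U(0,r)$, with residual $0$ and subgradient $0$.

Let $f$ be the sum of $(2\lambda)^{-1}\cdot\text{mass}\cdot\text{subgradient}\cdot k(\cdot,\text{input})$ over the atoms of $P$, and define $\tilde f$ likewise. By construction, $f-\tilde f=D$. Define the label of each atom as its residual plus the value of $f$, respectively $\tilde f$, at its input. At inputs in $U(0,r)$ the two labels coincide. Both functions satisfy (1), so they are the two SVMs. ∎

*Proof of Theorems 3.3 and 3.5.* Since $\eta$ is arbitrary, constant factors can be absorbed into the exponentials.

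(a) By Lemmas A.1 and A.3, the stated bound holds for $|f_{P,\lambda}(0)-f_{\tilde P,\lambda}(0)|$ whenever $P$ and $\tilde P$ have mass at most one and agree on $U(0,r)\times\mathcal Y$. This bounds $M$. It also bounds $E$, as in the proof of Theorem 3.1.

For the lower bounds, consider $\mathcal X_1=U(0,r)$ and $\mathcal X_2=\mathcal X$, with $w_1=\mathbf 1_{\{0\}}$ and $w_2=1-w_1$. Two distributions that agree on $\mathcal X_1\times\mathcal Y$ have the same composed prediction at $0$. Hence
$$E(r,\lambda)\ge\tfrac12M(r,\lambda), \tag{12}$$
and it suffices to treat $M$. Place the measure $\sigma$ of Lemma A.4 on the first coordinate axis, and let $u=K\sigma$.

(b) If $\psi$ has a kink at $s_0$, then Lemma A.5 applies with $R=0$ for every $\lambda$. In general $\psi$ is not affine, so $\Delta>0$ for $s_0=0$ and some $R$. The lemma then applies as soon as $\Delta\exp(-Cr^{2/3})\ge8R\lambda$. This holds in the stated range of $\lambda$ after enlarging the constant. In both cases $M(r,\lambda)\ge\Delta u(0)/(4\lambda)$.

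(c) For the hinge loss, (1) says that mass at $(x,y)$ contributes $y\,k(\cdot,x)/(2\lambda)$ per unit if $yf(x)<1$, and nothing if $yf(x)>1$. We call such mass *active* and *inactive*, respectively.

For a positive measure $\nu$ on the first axis, let $\nu^\uparrow$ be $e^{1/4}/2$ times the sum of its translates by $e_2/2$ and $-e_2/2$. Then $K\nu^\uparrow=K\nu$ on the axis. Let $\nu_0$ be $\pi^{-1/2}$ times Lebesgue measure on $[-2r,2r]$. On the segment $[-r,r]$ of the axis we have $1-e^{-r^2}\le K\nu_0^\uparrow\le1$. On the two translated lines,
$$K\nu_0^\uparrow\le e^{1/4}(1+e^{-1})/2<0.88 .$$

Put $c=1/20$, and let $\sigma_{\rm out}$ be the part of $\sigma$ outside $U(0,r)$. For each sign, let $P_\pm$ be $2\lambda$ times the sum of the following measures:

- $\nu_0^\uparrow$, with label $+1$;
- at each $x_j\in U(0,r)$, mass $2c|\sigma_j|$ with label $+1$ and mass $c|\sigma_j|$ with label $-1$;
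- $\nu^\uparrow$ with label $+1$, where $\nu$ is the positive part of $\pm c\sigma_{\rm out}$;
- the negative part of $\pm c\sigma_{\rm out}$, with label $-1$.

For large $r$, the total mass is at most $2\lambda(4e^{1/4}r/\sqrt\pi+3c)\le6\lambda r\le1$. Split the remaining mass equally between the two labels, at a point outside $U(0,r)$ on one of the translated lines. Then $P_+$ and $P_-$ agree on $U(0,r)\times\mathcal Y$.

Declare all mass of $P_\pm$ active, except the mass with label $+1$ at those $x_j\in U(0,r)$ where $\pm\sigma_j<0$. Let $f_\pm$ be the resulting function. On the axis, $f_\pm=K\nu_0\pm cu$, and everywhere $|f_\pm-K\nu_0^\uparrow|\le e^{1/4}c<0.07$. Hence $f_\pm>-1$ everywhere, and $f_\pm<1$ on the translated lines.

At $x_j\in U(0,r)$ we have $\sigma_ju(x_j)<0$ and, for large $r$, also $c|u(x_j)|>e^{-r^2}$. So $f_\pm(x_j)<1$ if $\pm\sigma_j>0$, and $f_\pm(x_j)>1$ otherwise. All declarations are therefore correct, and $f_\pm=f_{P_\pm,\lambda}$ by (1). We conclude that $M(r,\lambda)\ge2c\,u(0)$. ∎

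## B About other kernels

We prove the two statements of Example 3.6, again with $\gamma=1$.

For the Matérn kernel, $\Phi(v)=c\int e^{i\langle\xi,v\rangle}(1+|\xi|^2)^{-m}d\xi$. If $|\zeta|=\mu<1$, shifting the contour by $i\zeta$ gives the representation required in Lemma A.2, with
$$S_\zeta(\xi)=c\,\big(1-\mu^2+|\xi|^2+2i\langle\xi,\zeta\rangle\big)^{-m}.$$
This function is integrable, uniformly in the direction of $\zeta$. Since
$$\frac{2\mu|\xi|}{1-\mu^2+|\xi|^2}\le\frac{\mu}{\sqrt{1-\mu^2}},$$
we have $|\arg S_\zeta|\le m\arcsin\mu<\pi/2$. So Lemma A.2 applies with $\kappa=\cos(m\arcsin\mu)$ and $\epsilon=0$. Statement (a) follows from Lemma A.1, as in the proof of Theorem 3.1. The difference from the Gaussian kernel is that the phase of $S_\zeta$ stays bounded at high frequencies.

For the triangular kernel, let $J=\lceil2r\rceil$ and
$$\sigma=\frac1{J(J+1)}\sum_{0<|j|\le J}(-1)^{j+1}|j|\,\delta_{j/2}.$$
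Then $\|\sigma\|=1$. The value $K\sigma(j/2)$ is the coefficient at $j/2$ plus half the sum of the two neighbouring coefficients. It vanishes for $0<|j|<J$ and equals $1/(J(J+1))$ for $j=0$. Hence $\sigma$ is $r$-admissible. Lemma A.5 with $R=0$ and inequality (12) now give statement (b).
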